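\documentclass[final]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.28in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\begin{document}

\title{\textsc{Heavy Tailed Quantile Autoregressions:\\
A Corrected Limit Theorem with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Hecq and Sun (2019) states that the quantile regression
slopes of a stationary noncausal autoregression with regularly varying
innovations converge at the rate $a_T\sqrt T$. We show that this fails in every
model satisfying their assumptions, so the theorem cannot be proved as stated.
Under the same assumptions we prove the correct limit theorem. The intercept
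has the Gaussian limit that they report. The slopes converge at the exact rate
$a_T$ to the minimizer of a Poisson series, of the kind found by Davis, Knight
and Liu (1992) for the median. One elementary inequality reduces the problem to
finitely many large shocks, for all quantiles and all tail indices in $(0,2)$.
\end{abstract}

\section{Motivation}

Hecq and Sun (2019, HS hereafter) choose between causal and noncausal models by
running the quantile autoregression of Koenker and Xiao (2006) in both
directions of time. Their main theoretical result, Theorem~3, concerns
innovations with infinite variance.\footnote{All statements about HS refer to
the arXiv version of April 2019. We have not examined the theorem in the
journal version, Hecq and Sun (2020).} It asserts that the slope errors,
multiplied by $a_T\sqrt T$, have a limit distribution. Here $a_T$ is the order
of the largest of $T$ innovations.

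That assertion is false, and so we cannot offer a simpler proof of it as it
stands. Instead we (i) prove its claim about the intercept, (ii) disprove its
claim about the slopes, and (iii) derive the true joint limit with no
additional assumption. One short argument gives all three.

The correct rate and the form of the limit are known from related problems.
The closest work is Davis, Knight and Liu (1992), who obtained them for least
absolute deviation (LAD) and other M-estimators of causal autoregressions.
Davis (1996) and Wu (2011) carried that approach over to ARMA models, the
latter allowing noncausality. For the stable likelihood, Andrews, Calder and
Davis (2009) obtained a Poisson limit for the slopes together with an
independent Gaussian limit for the other parameters. This line of proof starts
from the point process limit theorem for moving averages of Davis and Resnick
(1985) and adds a series of truncation estimates. For LAD, uniqueness of the
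limiting minimizer enters as a separate condition.\footnote{Our account of the
proofs in Davis, Knight and Liu (1992) rests on recollection and on later
descriptions. The three later papers treat nonconvex criteria, which our
argument does not cover.}

We keep from this literature the use of convexity and the idea of retaining
only the large shocks. The simplification is to truncate the \emph{regressors},
measuring the error in the Euclidean norm over the whole sample. A single
inequality (Lemma~\ref{lem}) shows that the criterion is continuous in that
norm, and the triangle inequality bounds the truncation error. A binomial
number of isolated shocks remains. Conditioning on their dates yields the
Poisson part, the Gaussian part and their independence at once. We need no
convergence theorem for point processes, no tail estimate for moving averages
and no distinction between tail indices below, at or above one. Uniqueness of
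the minimizer is proved as well.

Section~2 sets out the model. Section~3 states the limit theorem and compares
it with the claim of HS, and Section~4 concludes. The proofs are in the
Appendix.

\section{Noncausal autoregressions and their estimation}

Let $\{\varepsilon_t\}$ be i.i.d.\ with distribution function $F$, and consider
the purely noncausal model
\begin{equation}\label{model}
y_t=\phi_1y_{t+1}+\dots+\phi_py_{t+p}+\varepsilon_t .
\end{equation}
Write $\boldsymbol\phi=(\phi_1,\dots,\phi_p)'$ and
$\phi(z)=1-\phi_1z-\dots-\phi_pz^p$. Fix $\tau\in(0,1)$, and put
$q=F^{-1}(\tau)$ and $\rho_\tau(u)=u(\tau-I(u<0))$. The quantile noncausal
autoregression (QNCAR) estimator $(\hat\theta_0,\hat{\boldsymbol\phi})$ is any
measurable minimizer over $\mathbb R^{p+1}$ of
\[
\sum_{t=1}^T\rho_\tau(y_t-\theta_0-\theta_1y_{t+1}-\dots-\theta_py_{t+p}).
\]
The substitution $t\mapsto T+1-t$ turns this into the causal problem (QCAR).
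Every result below therefore holds for both.

\section{Asymptotics for QCAR \& QNCAR}

\subsection{The limit distribution}

We make three assumptions.
\begin{enumerate}
\item[(B1):] $P(|\varepsilon_t|>x)$ is regularly varying with index $-\alpha$,
where $0<\alpha<2$, and $T\,P(|\varepsilon_t|>a_Tx)\to x^{-\alpha}$ for all
$x>0$.
\item[(B2):] $F$ has a derivative $f(q)>0$ at the point $q$.
\item[(B3):] $\phi(z)\ne0$ for $|z|\le1$, and
$y_t=\sum_{j\ge0}c_j\varepsilon_{t+j}$ is the stationary solution of
\eqref{model}, where $\sum_{j\ge0}c_jz^j=1/\phi(z)$.
\end{enumerate}
These are implied by assumptions (A4)--(A6) of HS, who also require a
continuous density and the centring
$b_T:=E[\varepsilon_tI(|\varepsilon_t|\le a_T)]=0$.

The limit depends on the two tails through a measure $\mu$ on
$\mathbb R\setminus\{0\}$ such that, for all $x>0$,
\begin{equation}\label{mu}
T\,P(\varepsilon_t>a_Tx)\to\mu((x,\infty)),\qquad
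T\,P(\varepsilon_t<-a_Tx)\to\mu((-\infty,-x)).
\end{equation}
This holds whenever $P(\varepsilon_t>x)/P(|\varepsilon_t|>x)$ converges as
$x\to\infty$. We shall see that it follows from $b_T=0$, and that it always
holds along subsequences. By (B1), $\mu(\{z:|z|>x\})=x^{-\alpha}$, so $\mu$ has
a density.

Let $\xi_1,\xi_2,\dots$ be the points of a Poisson process with intensity
$\mu$, in order of decreasing modulus. Let $u_{kj}$, $k,j\ge1$, be i.i.d.\
copies of $\varepsilon_t-q$, and let $N\sim\mathcal N(0,\tau(1-\tau))$. These
three objects are taken independent. Put $d_j=(c_{j-1},\dots,c_{j-p})'$, with
$c_i=0$ for $i<0$. For integers $m\ge1$ and $w\in\mathbb R^p$ define
\begin{equation}\label{Zm}
Z^m(w)=\sum_{k:\,|\xi_k|>1/m}\ \sum_{j=1}^m
\bigl[\rho_\tau(u_{kj}-\xi_k\,w'd_j)-\rho_\tau(u_{kj})\bigr].
\end{equation}

\begin{theorem}[Limit law under regularly varying tails]\label{thm}
Assume (B1)--(B3), and let $T\to\infty$ through a sequence of integers along
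which \eqref{mu} holds.
\begin{enumerate}
\item[(i)] Almost surely, $Z^m$ converges pointwise as $m\to\infty$ to a finite
convex function $Z$, this function has a unique minimizer $\hat w$, and
$\hat w\ne0$.
\item[(ii)] We have
\begin{equation}\label{limit}
\Bigl(\sqrt T\,(\hat\theta_0-q),\ a_T(\hat{\boldsymbol\phi}-\boldsymbol\phi)\Bigr)
\dto\Bigl(\frac{N}{f(q)},\ \hat w\Bigr),
\end{equation}
and the two components of the limit are independent.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume (B1)--(B3), and let $T\to\infty$ through all integers. Then
\[
\sqrt T\,(\hat\theta_0-q)\dto\frac{N}{f(q)},\qquad
a_T(\hat{\boldsymbol\phi}-\boldsymbol\phi)=O_p(1),\qquad
\lambda_Ta_T|\hat{\boldsymbol\phi}-\boldsymbol\phi|\pto\infty
\]
for every sequence $\lambda_T\to\infty$. If also $b_T=0$ for all large $T$,
then \eqref{mu} and \eqref{limit} hold through all integers, with
$\mu(dx)=\frac\alpha2|x|^{-\alpha-1}dx$.
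\end{corollary}

\begin{proof}[\textbf{Proof}]
Both results are proved in the Appendix.
\end{proof}

\subsection{Failure of the rate $a_T\sqrt T$}

HS use $a_T$ in place of $1$ as the intercept regressor.\footnote{Their other
regressors are $y_{t+1},\dots,y_{t+p}$, as in their proof. The list
$y_t,\dots,y_{t+p-1}$ in their statement is a misprint, since it contains the
response.} In our notation, their Theorem~3 assigns a finite limit in
distribution to
\[
\frac{f(q)}{\sqrt{\tau(1-\tau)}}
\Bigl(\sqrt T\,(\hat\theta_0-q),\
a_T\sqrt T\,(\hat{\boldsymbol\phi}-\boldsymbol\phi)\Bigr).
\]
The first coordinate is said to be asymptotically standard normal, which
Corollary~\ref{cor} confirms. But the corollary with $\lambda_T=\sqrt T$ shows
that the norm of the slope block tends to infinity in probability. No change in
the formula for the limit can therefore repair the statement. For instance,
$y_t=0.5y_{t+1}+\varepsilon_t$ with standard Cauchy innovations satisfies all
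the assumptions of HS, with $a_T=2T/\pi$. Its slope error has exact order
$T^{-1}$, whereas their theorem gives $T^{-3/2}$.

\begin{remark*}
The error enters where HS give $(a_T^2T)^{-1}\sum_ty_t^2$ a positive limit,
proportional to the integrated square of a stable process. That normalization
is the one for integrated processes, the setting of Knight (1989, 1991). In the
stationary model $a_T^{-2}\sum_ty_t^2=O_p(1)$, by \eqref{norms} below, so the
limit is zero.
\end{remark*}

\section{Conclusions}

Quantile autoregression in the correct direction of time is consistent under
regularly varying innovations, as HS intended to show. The slopes, however,
converge at the rate $a_T$, and their limit is determined by the large shocks
and the innovations next to them. Inference on the slopes should rest on
\eqref{limit}. The model selection criterion of HS is computed without any
limit distribution, so its definition is unaffected.

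\appendix
\section*{Appendix}

\subsection*{Tools}

Apart from basic probability, we use the following general facts.
\begin{enumerate}
\item[(F1)] \emph{Karamata's theorem} (Feller, 1971, Section VIII.9). Under
(B1), as $x\to\infty$,
$E[\varepsilon_t^2I(|\varepsilon_t|\le x)]
\sim\frac{\alpha}{2-\alpha}\,x^2P(|\varepsilon_t|>x)$.
\item[(F2)] \emph{Approximation} (Billingsley, 1999, Theorem 3.2). Let random
vectors satisfy $Y_T^m\dto Y^m$ for each $m$, $Y^m\dto Y$, and
$\lim_m\limsup_TP(|Y_T-Y_T^m|>\gamma)=0$ for each $\gamma>0$. Then
$Y_T\dto Y$.
\item[(F3)] \emph{The convexity lemma} (Knight, 1989; see also Ferger, 2021).
Let finite convex random functions on $\mathbb R^d$ converge in finite
dimensional distributions to a finite convex random function with an almost
surely unique minimizer. Then their minimizers converge to it in distribution.
\item[(F4)] A finite convex function on $\mathbb R^d$ is differentiable almost
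everywhere (Rockafellar, 1970, Theorem 25.5).
\end{enumerate}

Put $\psi(u)=\tau-I(u<0)$ and $g(u,r)=\rho_\tau(u-r)-\rho_\tau(u)$. The
function $g$ is continuous, and it is convex and $1$-Lipschitz in $r$. Knight's
(1998) identity reads
\begin{equation}\label{knight}
g(u,r)=-r\psi(u)+h(u,r),\qquad 0\le h(u,r)\le|r|\,I(|u|\le|r|),
\end{equation}
where $h(u,r)=\int_0^r[I(u\le s)-I(u<0)]\,ds$. By (B2) and the boundedness of
$F$, there is a constant $K$ with $|F(q+s)-\tau|\le K|s|$ for all real $s$.
Hence $u_t:=\varepsilon_t-q$ satisfies $E\psi(u_t)=0$,
$E\psi(u_t)^2=\tau(1-\tau)$ and
\begin{equation}\label{G}
P(|u_t|\le|r|)\le2K|r|,\qquad
G(r):=Eg(u_t,r)=Eh(u_t,r)=\int_0^r[F(q+s)-\tau]\,ds .
\end{equation}
In particular $G(r)\sim f(q)r^2/2$ as $r\to0$.

For a sequence of scalars or vectors write
$\|r\|=(\sum_{t=1}^T|r_t|^2)^{1/2}$. Call $r$ \emph{predictable} if each $r_t$
is measurable with respect to $\mathcal F_{t-1}=\sigma(\varepsilon_s:s<t)$. The
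next lemma is the key estimate. The stopping device in its proof is the usual
one behind Lenglart's (1977) inequality.

\begin{lemma}\label{lem}
Let $r,\tilde r$ be predictable real sequences and
$D_t=g(u_t,r_t)-g(u_t,\tilde r_t)$. For all $M,\delta,\gamma>0$,
\[
P\Bigl(\Bigl|\sum_{t=1}^TD_t\Bigr|>\gamma,\ \|r\|\le M,\
\|r-\tilde r\|\le\delta\Bigr)\le\frac{\delta+K\delta(M+\delta)}{\gamma}.
\]
\end{lemma}

\begin{proof}
Set $r_t$ and $\tilde r_t$ to zero from the first $t$ at which
$\sum_{i\le t}r_i^2>M^2$ or $\sum_{i\le t}(r_i-\tilde r_i)^2>\delta^2$. This
preserves predictability and changes nothing on the event in question. So we
may assume that the two norm bounds hold surely. Put
$\Delta_t=|r_t-\tilde r_t|$ and
$\bar D_t=E[D_t\mid\mathcal F_{t-1}]=G(r_t)-G(\tilde r_t)$. By \eqref{G} and the
Cauchy--Schwarz inequality,
\[
\sum_t|\bar D_t|\le K\sum_t\Delta_t(|r_t|+\Delta_t)\le K\delta(M+\delta).
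\]
Since $|D_t|\le\Delta_t$, the martingale sum $\sum_t(D_t-\bar D_t)$ has second
moment at most $\delta^2$. Thus $E|\sum_tD_t|\le\delta+K\delta(M+\delta)$, and
Markov's inequality finishes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm}}

Let $A$ be the companion matrix with first row $\boldsymbol\phi'$, so that
$d_j=A^{j-1}d_1$. By (B3) its spectral radius is below one. Therefore
$C_m:=\sum_{j\ge m}\|A^j\|_{\rm op}$ is finite, tends to zero, and bounds
$\sum_{j>m}|d_j|$. Because $c_0=1$, the vectors $d_1,\dots,d_p$ form a
triangular basis of $\mathbb R^p$.

\begin{proof}[Proof of (i)]
\emph{Convergence.} Put $z_{kj}=\xi_kd_j$. The numbers $|\xi_k|^{-\alpha}$ are
the arrival times of a unit rate Poisson process. Hence
$|\xi_k|\sim k^{-1/\alpha}$ and $\sum_{k,j}|z_{kj}|^2<\infty$ almost surely.
Let $J_m$ be the finite set of pairs $(k,j)$ in \eqref{Zm}. Given
$\xi=(\xi_k)$, the sums $S_m=\sum_{J_m}z_{kj}\psi(u_{kj})$ form an
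$L^2$-bounded martingale, so they converge almost surely to a vector $S$. By
\eqref{G}, the nondecreasing function
\[
\omega(M)=\sum_{k,j}|z_{kj}|\,I(|u_{kj}|\le M|z_{kj}|)
\quad\text{satisfies}\quad
E[\omega(M)\mid\xi]\le2KM\sum_{k,j}|z_{kj}|^2 .
\]
So almost surely $\omega$ is finite everywhere and $\omega(0+)=0$. By
\eqref{knight}, the convex functions $Z^m$ then converge at every $w$ to
\begin{equation}\label{Z}
Z(w)=-w'S+\sum_{k,j}h(u_{kj},w'z_{kj})\le-w'S+|w|\,\omega(|w|).
\end{equation}

\emph{A minimizer exists.} Since $d_1,\dots,d_p$ is a basis, there is a random
$c>0$ with $\sum_{j\le p}\rho_\tau(-w'z_{1j})\ge c|w|$ for all $w$. Choose
$m\ge p$ with $|\xi_1|>1/m$ and $|S-S_m|\le c/2$. Subadditivity of $\rho_\tau$
gives $g(u,r)\ge\rho_\tau(-r)-|u|$. Together with $h\ge0$ and $\rho_\tau\ge0$,
this yields
\[
Z(w)\ge Z^m(w)-w'(S-S_m)\ge\frac c2|w|-\sum_{J_m}|u_{kj}| .
\]
Hence $Z$ attains its minimum.

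\emph{It is unique.} We use the classical fact that almost every linear
perturbation of a convex function has at most one minimizer. The small points
$\xi_k$ supply the perturbation. The vectors $V_k=\sum_jd_j\psi(u_{kj})$ are
i.i.d.\ and bounded, and $EV_kV_k'=\tau(1-\tau)\sum_jd_jd_j'$ is nonsingular.
By the law of large numbers for $V_kV_k'$, the probability $\beta_\ell$ that
$V_1,\dots,V_\ell$ fail to span $\mathbb R^p$ tends to zero as $\ell\to\infty$.

Fix integers $M,\ell,n\ge1$. Put $\mathcal K=\{n+1,\dots,n+\ell\}$ and
$U=\sum_{k\in\mathcal K}\xi_kV_k$, and let $\tilde Z$ be $Z$ with all terms
having $k\in\mathcal K$ omitted. Let $\mathcal E_n$ be the event that
$|u_{kj}|>M|z_{kj}|$ for all $k\in\mathcal K$ and $j\ge1$. By \eqref{G},
$P(\mathcal E_n^c\mid\xi)\le2KM\ell C_0|\xi_n|$, so $P(\mathcal E_n^c)\to0$ as
$n\to\infty$ by bounded convergence. On $\mathcal E_n$, \eqref{knight} gives
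\[
Z(w)=\tilde Z(w)-w'U\qquad\text{for }|w|\le M .
\]
Now condition on all the $u_{kj}$ and on the $\xi_k$ with
$k\notin\mathcal K$. This fixes $\tilde Z$, $S-U$ and the $V_k$. The remaining
points form an i.i.d.\ sample, ordered by modulus, from the normalized
restriction of $\mu$ to $\{|\xi_{n+\ell+1}|<|x|<|\xi_n|\}$. They thus have a
joint density. So $U$ has a conditional density whenever the $V_k$,
$k\in\mathcal K$, span $\mathbb R^p$.

In that case, by (F4), the convex function
$H(\zeta)=\max_{|w|\le M}[w'\zeta-\tilde Z(w)]$ is almost surely differentiable
at $U$. Any $w$ attaining $H(U)$ is a subgradient of $H$ at $U$, so there is
only one. Consequently
\[
P(Z\text{ has two minimizers of norm at most }M)
\le P(\mathcal E_n^c)+\beta_\ell .
\]
Let $n\to\infty$, then $\ell\to\infty$, then $M\to\infty$.

\emph{It is not zero.} The same conditioning, applied to $S=(S-U)+U$, gives
$P(S=0)\le\beta_\ell$ for every $\ell$. So $S\ne0$ almost surely. By \eqref{Z},
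$Z(\lambda S)\le\lambda|S|\,[\omega(\lambda|S|)-|S|]<0=Z(0)$ for small
$\lambda>0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Reverse time, so that $y_t=\phi_1y_{t-1}+\dots+\phi_py_{t-p}+\varepsilon_t$,
and put $X_t=(y_{t-1},\dots,y_{t-p})'/a_T$. The left side of \eqref{limit}
minimizes the convex function
\[
Z_T(v,w)=\sum_{t=1}^Tg\bigl(u_t,\ v/\sqrt T+w'X_t\bigr).
\]
Let $Q(v)=-vN+f(q)v^2/2$. By (i), $Q(v)+Z(w)$ has the unique minimizer
$(N/f(q),\hat w)$, whose components are independent. By (F3), it is enough to
show that $Z_T\to Q+Z$ in finite dimensional distributions.

\emph{Step 1: truncating the regressors.} Put $e_s=\varepsilon_s/a_T$ for
$1\le s\le T$ and $e_s=0$ otherwise, and let $e_s^{(x)}=e_sI(|e_s|\le x)$. By
(F1) and (B1),
\[
E\|e^{(x)}\|^2\to\frac{\alpha}{2-\alpha}x^{2-\alpha},\qquad
\limsup_TP(e\ne e^{(x)})\le x^{-\alpha}.
\]
Taking $x$ large shows that $\|e\|=O_p(1)$. The recursion
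$X_{t+1}=AX_t+d_1e_t$ gives $X_t=A^{t-1}X_1+\sum_{j\ge1}d_je_{t-j}$, and
$X_1\pto0$ because $a_T\to\infty$. Define the predictable sequence
\[
X_t^m=\sum_{j=1}^md_je_{t-j}\,I(|e_{t-j}|>1/m).
\]
By the triangle inequality,
\[
\|X\|\le C_0(|X_1|+\|e\|),\qquad
\|X-X^m\|\le C_0\bigl(|X_1|+\|e^{(1/m)}\|\bigr)+C_m\|e\| .
\]
Since $\alpha<2$ and $C_m\to0$, it follows that
\begin{equation}\label{norms}
\|X\|=O_p(1),\qquad
\lim_m\limsup_TP(\|X-X^m\|>\delta)=0\quad\text{for all }\delta>0 .
\end{equation}
Let $Z_T^m$ be $Z_T$ with $X^m$ in place of $X$. Apply Lemma~\ref{lem} to
$r_t=v/\sqrt T+w'X_t$ and $\tilde r_t=v/\sqrt T+w'X_t^m$. Here
$\|r\|\le|v|+|w|\,\|X\|$ and $\|r-\tilde r\|\le|w|\,\|X-X^m\|$. Choosing $M$
large and then $\delta$ small, we obtain from \eqref{norms}
\begin{equation}\label{approx}
\lim_m\limsup_TP\bigl(|Z_T(v,w)-Z_T^m(v,w)|>\gamma\bigr)=0
\quad\text{for all }v,\ w\text{ and }\gamma>0 .
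\end{equation}

\emph{Step 2: conditioning on the dates of the large shocks.} Fix $m$. Let
$B=\{s:|e_s|>1/m\}$ and $\pi_T=P(|e_1|>1/m)$. Since $T\pi_T\to m^\alpha$, the
binomial variable $|B|$ is asymptotically Poisson with mean $m^\alpha$. Call
$B$ \emph{spaced} if its elements are more than $m$ apart and at most $T-m$.
This fails with probability at most $Tm\pi_T^2+m\pi_T$, which tends to zero.

Condition on a spaced value $B=\{s_1<\dots<s_n\}$, with $n\ge0$ fixed. Then
$X^m_{s_k+j}=d_je_{s_k}$ for $1\le j\le m$, and $X_t^m=0$ at all other dates.
Let $\mathcal T$ consist of the $T-n(m+1)$ dates not of the form $s_k+j$ with
$0\le j\le m$. As $g$ is $1$-Lipschitz in $r$, $Z_T^m(v,w)$ differs by at most
$n(m+1)|v|/\sqrt T$ from
\begin{equation}\label{split}
\sum_{t\in\mathcal T}g(u_t,v/\sqrt T)
+\sum_{k=1}^n\sum_{j=1}^mg(u_{s_k+j},\,e_{s_k}w'd_j).
\end{equation}
Given $B$, the innovations are still independent. The two sums in
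\eqref{split} involve disjoint sets of them, so they are independent, and their
laws depend on $B$ only through $n$. For $t\notin B$, the conditional law of
$u_t$ is within $\pi_T=O(1/T)$ of its unconditional law in total variation. By
\eqref{mu}, the conditional law of $e_{s_k}$ converges weakly to $\mu_m$, the
normalized restriction of $\mu$ to $\{|x|>1/m\}$.

Expand the first sum by \eqref{knight}. The $\psi(u_t)$, $t\in\mathcal T$, are
i.i.d.\ and bounded, with mean $O(1/T)$ and variance tending to
$\tau(1-\tau)$. Lindeberg's theorem gives
$T^{-1/2}\sum_{\mathcal T}\psi(u_t)\dto N$. The terms $h(u_t,v/\sqrt T)$ lie in
$[0,|v|/\sqrt T]$ and have mean $G(v/\sqrt T)+O(T^{-3/2})$. Their sum therefore
has mean tending to $f(q)v^2/2$ and variance $O(T^{-1/2})$. So the first sum
converges to $Q$ in finite dimensional distributions.

By the continuity of $g$, the second sum converges in the same sense to
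$\sum_{k\le n}\sum_{j\le m}g(u_{kj},\eta_kw'd_j)$, where the $\eta_k$ are
i.i.d.\ with law $\mu_m$ and independent of the $u_{kj}$. This has the law of
$Z^m$ given that exactly $n$ points satisfy $|\xi_k|>1/m$. The number of such
points is Poisson with mean $m^\alpha$, which is also the limit law of $|B|$.
Averaging over $n$ gives $Z_T^m\to Q+Z^m$ in finite dimensional distributions.

Finally $Z^m\to Z$ by (i), so \eqref{approx} and (F2) give $Z_T\to Q+Z$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor}}

\begin{proof}
The two left sides in \eqref{mu} are nonincreasing in $x$, and their sum tends
to $x^{-\alpha}$. By Helly's selection theorem, every sequence of sample sizes
has a subsequence along which both converge pointwise. The limits are
nonincreasing with sum $x^{-\alpha}$, so they are continuous and define a
measure $\mu$ satisfying \eqref{mu}. Along this subsequence Theorem~\ref{thm}
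applies. It gives the three displayed assertions, the last because
$P(\hat w=0)=0$. These assertions do not involve $\mu$, so they hold through
all integers.

Now let $b_T=0$ for large $T$, and let $\mu$ be any subsequential limit. For
$x>0$ put $T_x=\lfloor Tx^\alpha\rfloor$. By (B1),
$T\,P(|\varepsilon_t|>a_{T_x})\to x^{-\alpha}$. Comparing this with (B1) at
points on either side of $x$ shows that $a_{T_x}/a_T\to x$. Since $\mu$ has no
atoms, for $0<x<y$ we have along the subsequence
\[
0=\frac{T}{a_T}\bigl(b_{T_y}-b_{T_x}\bigr)\to\int_{x<|z|\le y}z\,\mu(dz).
\]
So $|z|\,\mu(dz)$ gives equal mass to $(x,y]$ and $[-y,-x)$, and $\mu$ is
symmetric. With $\mu(\{z:|z|>x\})=x^{-\alpha}$ this forces
$\mu(dx)=\frac\alpha2|x|^{-\alpha-1}dx$. All subsequential limits agree, so
\eqref{mu}, and with it \eqref{limit}, holds through all integers.
\end{proof}

\section*{References}
\begingroup\small
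\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, B., Calder, M. and Davis, R.A. (2009). Maximum likelihood estimation
for $\alpha$-stable autoregressive processes. \emph{Annals of Statistics} 37,
1946--1982.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed.
Wiley.

Davis, R.A. (1996). Gauss--Newton and M-estimation for ARMA processes with
infinite variance. \emph{Stochastic Processes and their Applications} 63,
75--95.

Davis, R.A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions
with infinite variance. \emph{Stochastic Processes and their Applications} 40,
145--180.

Davis, R.A. and Resnick, S. (1985). Limit theory for moving averages of random
variables with regularly varying tail probabilities. \emph{Annals of
Probability} 13, 179--195.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed. Wiley.

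Ferger, D. (2021). A continuous mapping theorem for the argmin-set functional
with applications to convex stochastic processes. \emph{Kybernetika} 57,
426--445.

Hecq, A. and Sun, L. (2019). Identification of noncausal models by quantile
autoregressions. arXiv:1904.05952.

Hecq, A. and Sun, L. (2020). Selecting between causal and noncausal models with
quantile autoregressions. \emph{Studies in Nonlinear Dynamics and
Econometrics}, doi:10.1515/snde-2019-0044.

Knight, K. (1989). Limit theory for autoregressive-parameter estimates in an
infinite-variance random walk. \emph{Canadian Journal of Statistics} 17,
261--278.

Knight, K. (1991). Limit theory for M-estimates in an integrated infinite
variance process. \emph{Econometric Theory} 7, 200--212.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under
general conditions. \emph{Annals of Statistics} 26, 755--770.

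Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{Journal of the
American Statistical Association} 101, 980--990.

Lenglart, E. (1977). Relation de domination entre deux processus. \emph{Annales
de l'Institut Henri Poincar\'e B} 13, 171--179.

Rockafellar, R.T. (1970). \emph{Convex Analysis}. Princeton University Press.

Wu, R. (2011). Least absolute deviation estimation for general ARMA time series
models with infinite variance. \emph{Statistica Sinica} 21, 779--805.

\endgroup
\end{document}
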